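\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\title{Confidence intervals from well-spread samples:\\ a sharp limit, and a repair of Chromy's procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chromy's randomized procedure is meant to spread a sample over an ordered frame while leaving its precision estimable. We determine how far these two aims are compatible, over all fixed-size designs and all variance estimators. Let $d$ bound the difference between the realized and the expected sample size in every interval of the frame. When the inclusion probabilities are small and the Horvitz-Thompson estimator is asymptotically normal, valid confidence intervals must overstate the variance by a factor $\max\{1,1/(d-2)\}$ for some populations. This factor is attained, and no finite factor suffices if $d\le 2$. For $d<3$, no consistent design admits an asymptotically exact normal interval or a consistent bootstrap. This applies to Chromy's procedure. We then show that a few random exchanges in a Chromy sample give exact intervals with $d=3$, with a non-negative unbiased variance estimator and no asymptotic loss of efficiency.
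\end{abstract}

\section{Introduction} \label{sec1}

Samples that are spread evenly over a sorted frame are efficient, but they seldom contain the neighbouring pairs of units needed to estimate a variance. \citet{chr79} sought to overcome this by giving his sequential algorithm a random starting point. \citet{cha19} identified the algorithm with ordered pivotal sampling \citep{dev98}. He obtained a central-limit theorem for the fixed start, under which the variance has in general no unbiased estimator, and an explicit unbiased variance estimator for the random start. A confidence interval needs normality and variance estimation under one and the same design.

Earlier work approaches this difficulty from two sides. One may change the design, through random stratum boundaries \citep{ful70} or a combination of one and two units per stratum \citep{ful17}. One may also keep the design and use a conservative variance estimator \citep{aro13,cha21}, possibly optimized within a class of quadratic estimators \citep{har21,bai26}, or rely on a model \citep{wol07,gre26}. These results concern given designs or given classes of estimators. To our knowledge, none of them says how well spread a sample can be if design-based inference is to remain possible. Unbiased variance estimation does not settle the matter, since second-order inclusion probabilities do not determine the limiting distribution \citep{che26}.

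We answer this question. Spread is measured by the discrepancy, the largest error in the sample size over the intervals of the frame. It is below $1$ for systematic sampling, below $2$ for Chromy sampling, and below $4$ with two units per stratum. We prove that the threshold for asymptotically exact inference is $3$, and we find the exact price of valid inference below it. The lower bounds cover arbitrary fixed-size designs and arbitrary functions of the data. They are attained by exchanging a few units of a Chromy sample, at rates given by its second-order inclusion probabilities. We also show that the usual $95\%$ interval under Chromy's random start can have a limiting coverage of $50\%$, even with equal probabilities.

Section \ref{sec2} sets out the framework. Section \ref{sec3} recalls Chromy sampling, and Section \ref{sec4} introduces the exchanges. The limits of inference are stated in Section \ref{sec5}, and the properties of the new design in Section \ref{sec6}. Section \ref{sec7} contains final remarks. All proofs are deferred to the Appendix.

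\section{Notation and assumptions} \label{sec2}

The population $U=\{1,\ldots,N\}$ is listed in the order of the frame. Inclusion probabilities $\pi_k\in(0,1)$ are prescribed, with integer sum $n\ge3$. All designs have fixed size $n$ and match these probabilities. We write $S$ for the sample, $I_k$ for the indicator of $\{k\in S\}$, and
\[
\pi_M=\max_k\pi_k,\qquad \pi(A)=\sum_{k\in A}\pi_k,\qquad V_k=\sum_{l\le k}\pi_l,\qquad n_k=\sum_{l\le k}I_l .
\]
The \emph{discrepancy} of $S$ is
\begin{equation}
\Delta(S)=\max_{j\le k}\Big|\sum_{l=j}^k(I_l-\pi_l)\Big|
=\max_{0\le k\le N}(n_k-V_k)-\min_{0\le k\le N}(n_k-V_k).
\end{equation}
A design has discrepancy at most $d$ if $\Delta(S)\le d$ with probability one.

Let $\hat t_{y\pi}=\sum_{k\in S}y_k/\pi_k$ be the Horvitz-Thompson estimator of $t_y=\sum_k y_k$. It is convenient to rescale, by setting
\begin{equation}
z_k=\frac{n\,y_k}{N\pi_k},\qquad T=\sum_{k\in U}(I_k-\pi_k)z_k=\frac nN(\hat t_{y\pi}-t_y),\qquad v=\Var(T).
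\end{equation}
With $\pi_{kl}=E(I_kI_l)$ and $\omega_{kl}=\pi_k\pi_l-\pi_{kl}$, the fixed size gives
\begin{equation} \label{eq:syg}
\sum_{l\ne k}\omega_{kl}=\pi_k(1-\pi_k),\qquad v=\sum_{k<l}\omega_{kl}(z_k-z_l)^2 .
\end{equation}
The Sen-Yates-Grundy estimator of $v$ is
\[
\hat v_{SYG}=\sum_{k<l\in S}\frac{\omega_{kl}}{\pi_{kl}}(z_k-z_l)^2 .
\]

Limits are taken along a sequence of populations and designs with $n\to\infty$. Let $\alpha_{ik}$ be the length of $[V_{k-1},V_k]\cap[i-1,i]$, which is the share of unit $k$ in microstratum $i$. Put $\bar z=n^{-1}\sum_k\pi_kz_k$ and $\bar z_i=\sum_k\alpha_{ik}z_k$. We use the assumptions of \citet{cha19}, without his lower bound on $\pi_k$. They are required for $n$ large.
\begin{itemize}
\item[H1:] $\pi_M\le f_1$ for a constant $f_1<1$.
\item[H2:] $\sum_k\pi_k(z_k-\bar z)^4\le C_1n$ for a constant $C_1$.
\item[H3:] $\sum_{i=1}^n\sum_k\alpha_{ik}(z_k-\bar z_i)^2\ge C_2n$ for a constant $C_2>0$.
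\end{itemize}
A variable of interest is \emph{admissible} if it satisfies (H2) and (H3).

A \emph{statistic} is any measurable function of $S$, of $(z_k)_{k\in S}$, and of any random numbers used in selection or estimation. It may depend on $\pi$ and on the design. A statistic $\hat v\ge0$ gives the intervals $\hat t_{y\pi}\pm u(N/n)\sqrt{\hat v}$, $u>0$. Let $\Phi$ be the standard normal distribution function. In each of the following definitions, the condition must hold for every admissible variable.
\begin{itemize}
\item The design is \emph{consistent} if $T/n\to0$ in probability.
\item The design is \emph{normal} if $T/\sqrt v\to\mathcal N(0,1)$ in distribution.
\item $\hat v$ is \emph{valid} if $\liminf\Pr(|T|\le u\sqrt{\hat v})\ge2\Phi(u)-1$ for all $u>0$.
\item $\hat v$ has \emph{inflation at most} $\kappa$ if $\Pr\{\hat v>(\kappa+\epsilon)v\}\to0$ for all $\epsilon>0$.
\end{itemize}

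\section{Chromy sampling} \label{sec3}

Let $F_k=V_k-\lfloor V_k\rfloor$ and $\xi_k=n_k-\lfloor V_k\rfloor$. Under Chromy sampling, $(\xi_k)$ is a Markov chain on $\{0,1\}$ started at $\xi_0=0$. Its transitions \citep[Algorithm 1]{cha19} can be written as
\begin{equation} \label{eq:chain}
\Pr(\xi_k=1\mid\xi_{k-1})=F_k+\lambda_k(\xi_{k-1}-F_{k-1}),
\end{equation}
where
\[
\lambda_k=\begin{cases}(1-F_k)/(1-F_{k-1})&\text{if }\lfloor V_k\rfloor=\lfloor V_{k-1}\rfloor,\\ F_k/F_{k-1}&\text{otherwise.}\end{cases}
\]
Thus $|n_k-V_k|<1$ and $\Delta(S)<2$. The $\pi_{kl}$ are known in closed form \citep[Theorem 3]{cha19}. They vanish for two units lying wholly inside one microstratum.

The randomized procedure closes the frame into a circle, and starts at unit $k$ with probability $\pi_k/n$. The discrepancy is still below $2$, and $\hat v_{SYG}$ becomes unbiased. The following example shows that this does not make the intervals valid. It is verified in Appendix \ref{appA}.

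\begin{prop} \label{prop1}
Let $f\in(0,1)$, let $n$ be even and $N=2n$. Take $\pi_k=f$ for odd $k$, $\pi_k=1-f$ for even $k$, and $z_k=(-1)^{\lfloor k/2\rfloor}$. Then (H1)--(H3) hold, and under randomized Chromy sampling
\[
\Pr\big(|T|\le u\sqrt{\hat v_{SYG}}\big)\longrightarrow1-f\qquad\text{for every }u>0 .
\]
\end{prop}

\section{Chromy sampling with exchanges} \label{sec4}

Assume (H1), and choose a width $w\in(f_1,1]$ and a rate $\theta\in(0,1/4]$. Let $x_k=(V_{k-1}+V_k)/2$, and
\begin{align*}
B_j&=\{k:\ j-w/2\le x_k<j+w/2\},&&j=0,\ldots,n,\\
K_j&=\{k:\ j-1+w/2\le x_k<j-w/2\},&&j=1,\ldots,n.
\end{align*}
The \emph{blocks} are $B_1,\ldots,B_{n-1}$ and the end block $B_0\cup B_n$. They straddle the borders between microstrata. The sets $K_j$ are the \emph{cores}. They are empty in the main case $w=1$.

\begin{algorithm}[htb]
\begin{enumerate}
\item Select $S$ by Chromy sampling, without a random start. With $\pi_{kl}$ its second-order inclusion probabilities, put $r_{kl}=\theta(\pi_l-\pi_{kl})$.
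\item Independently in each block $B$, make at most one exchange. For $k\in B\cap S$ and $l\in B\setminus S$, replace $k$ by $l$ with probability $r_{kl}$. With the remaining probability, leave the block unchanged.
\item Call the resulting sample $S'$.
\end{enumerate}
\caption{Chromy sampling with exchanges, of width $w$ and rate $\theta$} \label{alg}
\end{algorithm}

The procedure is given in Algorithm \ref{alg}. A block has $\pi(B)<2$ and contains at most two units of $S$ (Appendix \ref{appB}), so the probabilities in Step 2 sum to less than one. Unconditionally, $k$ is replaced by $l$ with probability
\begin{equation} \label{eq:flux}
\theta(\pi_k-\pi_{kl})(\pi_l-\pi_{kl}).
\end{equation}
This is symmetric in $k$ and $l$, as in the detailed balance condition for Markov chains, so the first-order inclusion probabilities are preserved. The frame can be read in one pass, keeping only $B_0$ and the current block in memory.

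Primes will denote quantities attached to $S'$. For $k$ and $l$ in the same block $B$, adding the exchanges that create the pair and subtracting those that destroy it gives
\begin{equation} \label{eq:same}
\begin{split}
\pi'_{kl}&=\pi_{kl}+\theta(\Gamma_{kl}+\Gamma_{lk}),\\
\Gamma_{kl}&=\sum_{m\in B\setminus\{k,l\}}\{\pi_{km}(\pi_l-\pi_{lm})-\pi_{kl}(\pi_m-\pi_{lm})\}.
\end{split}
\end{equation}
For any other pair, $\pi'_{kl}=E(\psi_k\psi_l)$ with $\psi_k=\Pr(k\in S'\mid S)$. Here $\psi_k=I_k$ if $k$ is in a core, and
\begin{equation} \label{eq:psi}
\psi_k=I_k\Big\{1-\sum_{l\in B\setminus\{k\}}(1-I_l)r_{kl}\Big\}+(1-I_k)\sum_{l\in B\setminus\{k\}}I_l\,r_{lk}
\end{equation}
if $k$ is in block $B$. This expectation involves moments of order at most four, which are obtained exactly from the two-state chain (\ref{eq:chain}).

As an illustration, let $w=1$ and $\pi_k=f$, with $1/f$ an even integer. Chromy sampling then draws one unit per stratum, and a block is made of two adjacent half-strata. Two units of the same half-stratum have $\pi_{kl}=0$, whereas (\ref{eq:same}) gives $\pi'_{kl}=\theta(1-f)f^2$.

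\section{Limits of inference from well-spread samples} \label{sec5}

Our main result describes all the attainable combinations of spread and inflation. Necessity is proved in Appendix \ref{appD}. Sufficiency follows from Theorems \ref{theo3} and \ref{theo4} below, with $w=\min(1,d-2)$.

\begin{theo} \label{theo1}
Fix any sequence of inclusion probabilities with $\pi_M\to0$, and positive constants $d$ and $\kappa$. There exists a normal design with discrepancy at most $d$, together with a valid variance estimator with inflation at most $\kappa$, if and only if
\begin{equation}
d>2\qquad\text{and}\qquad\kappa\ge\max\Big\{1,\frac1{d-2}\Big\}.
\end{equation}
\end{theo}

With $d=2.5$, for instance, a factor of $2$ cannot be avoided. The reason is that a sample with discrepancy $d<3$ leaves a periodic family of cells, each of mass close to $3-d$, in which it never has two units. Whether the variable is constant or erratic inside these cells affects the variance, but cannot be seen in the data. For one unit per stratum this obstruction is classical \citep{wol07}. Here the cells depend on the sample, so the obstruction is present even when every $\pi_{kl}$ is positive.

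A design with a random start need not be normal. One could then hope to recover exact inference by studentizing, or by estimating a non-normal limit. The next theorem, also proved in Appendix \ref{appD}, excludes both.

\begin{theo} \label{theo2}
Suppose that $\pi_M\to0$, and consider a consistent design with discrepancy at most $d$, for a constant $d<3$. Then:
\begin{enumerate}
\item[(a)] $d\ge2$;
\item[(b)] there is no statistic $\hat v$ such that $T/\sqrt{\hat v}\to\mathcal N(0,1)$ in distribution for every admissible variable;
\item[(c)] there is no estimator $\hat G$ of the law of $T/\sqrt n$ whose error, in the bounded Lipschitz distance, tends to $0$ in probability for every admissible variable.
\end{enumerate}
\end{theo}

Part (a) shows that Chromy's bound of $2$ is the best that a consistent design can achieve. Part (c) includes every form of bootstrap. Randomized Chromy sampling is consistent, because $\omega_{kl}\ge0$ and (\ref{eq:syg}) give $v=O(n)$. Its intervals therefore cannot be made exact by another choice of variance estimator.

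\section{Properties of Chromy sampling with exchanges} \label{sec6}

We begin with finite-sample properties, proved in Appendix \ref{appB}. We write $v_c$ for the variance of $T$ under Chromy sampling with a fixed start.

\begin{theo} \label{theo3}
Suppose that $\pi_M\le f_1<w\le1$ and $0<\theta\le1/4$. Then:
\begin{enumerate}
\item[(a)] $S'$ has size $n$, inclusion probabilities $\pi_k$, and $\Delta(S')<2+w$;
\item[(b)] $\pi'_{kl}\le\pi_k\pi_l$ for all $k\ne l$;
\item[(c)] for every variable of interest,
\[
(1-3\theta)^2v_c\ \le\ v'\ \le\ v_c+12\,\theta\sum_k\pi_k(z_k-\bar z)^2;
\]
\item[(d)] unless $k$ and $l$ lie in the same core,
\[
\pi'_{kl}\ \ge\ \tfrac14\,\theta\,(1-f_1)^2(w-f_1)\,\pi_k\pi_l .
\]
\end{enumerate}
\end{theo}

For $w=1$, the estimator $\hat v'_{SYG}$ is thus unbiased and non-negative. For $w<1$, it misses the dispersion within the cores, and a correction is needed. For $2\le j\le n-1$, let $D_j=B_{j-1}\cup B_j$ and
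\[
\delta_j=\pi(K_j),\qquad W_{jl}=\sum_{k\in K_j}\omega'_{kl},\qquad W_j=\sum_{l\in D_j}W_{jl},\qquad q_{jl}=W_{jl}/W_j,
\]
\begin{equation} \label{eq:R}
R_j=\sum_{k\in K_j}\sum_{l\in D_j}\frac{\pi_k}{\delta_j}\,q_{jl}(z_k-z_l)^2-\sum_{k<l\in D_j}q_{jk}q_{jl}(z_k-z_l)^2 .
\end{equation}
Let $\hat R_j$ be obtained by multiplying each term of (\ref{eq:R}) by $I'_kI'_l/\pi'_{kl}$, and put
\[
\hat v_+=\max\Big(0,\ \hat v'_{SYG}+\sum_{j=2}^{n-1}\delta_j^2\hat R_j\Big).
\]
The asymptotic properties of these estimators are proved in Appendix \ref{appC}.

\begin{theo} \label{theo4}
Suppose that (H1)--(H3) hold, that $w\in(f_1,1]$ is fixed, and that $\theta=\theta_n\le1/4$ satisfies $n\theta\to\infty$. Then $T'/\sqrt{v'}\to\mathcal N(0,1)$ in distribution, and $v'/v_c=1+O(\theta)$. Moreover:
\begin{enumerate}
\item[(a)] if $w=1$, then
\[
\frac{\hat v'_{SYG}}{v'}=1+O_p\{(n\theta)^{-1/2}\},\qquad\frac{T'}{\sqrt{\hat v'_{SYG}}}\to\mathcal N(0,1)\ \text{in distribution};
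\]
\item[(b)] if $w<1$ and $\pi_M\to0$, then $1-o_p(1)\le\hat v_+/v'\le1/w+o_p(1)$.
\end{enumerate}
\end{theo}

Part (a) does not need small inclusion probabilities. With $\theta\to0$ and $n\theta\to\infty$, it gives exact intervals of the same asymptotic length as Chromy sampling would give if its variance were known. The expected number of exchanges is at most $2n\theta$.

\section{Conclusion} \label{sec7}

With small inclusion probabilities, consistent estimation requires a discrepancy of $2$, and exact confidence intervals require a discrepancy of $3$. In between, the variance must be overstated by a factor $1/(d-2)$. Chromy's random start keeps the discrepancy below $2$, which is why it can give an unbiased variance estimator but not exact intervals. Local exchanges give both, at the smallest possible discrepancy.

The lower bounds concern the worst case under (H2) and (H3). They do not exclude good coverage under a model, such as a smooth trend with independent errors. The choice of $\theta$ at moderate sample sizes, which trades efficiency against the stability of the variance estimator, remains to be studied empirically.

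\begin{thebibliography}{99}
\bibitem[Aronow and Samii(2013)]{aro13} Aronow, P.M. and Samii, C. (2013). Conservative variance estimation for sampling designs with zero pairwise inclusion probabilities. \emph{Survey Methodology}, 39:231--241.
\bibitem[Bai et~al.(2026)]{bai26} Bai, Y., Huang, X., Romano, J.P., Shaikh, A.M. and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.
\bibitem[Borcea et~al.(2009)]{bor09} Borcea, J., Br\"and\'en, P. and Liggett, T.M. (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 22:521--567.
\bibitem[Br\"and\'en and Jonasson(2012)]{bra12} Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling. \emph{Scand. J. Statist.}, 39:830--838.
\bibitem[Chauvet(2015)]{cha15} Chauvet, G. (2015). Martingale central-limit theorems for pivotal sampling. arXiv:1510.08895.
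\bibitem[Chauvet(2019)]{cha19} Chauvet, G. (2019). Properties of Chromy's sampling procedure. arXiv:1912.10896.
\bibitem[Chauvet and Le~Gleut(2021)]{cha21} Chauvet, G. and Le Gleut, R. (2021). Inference under pivotal sampling: properties, variance estimation, and application to tesselation for spatial sampling. \emph{Scand. J. Statist.}, 48:108--131.
\bibitem[Chen(2026)]{che26} Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.
\bibitem[Chromy(1979)]{chr79} Chromy, J.R. (1979). Sequential sample selection methods. \emph{Proc. Survey Research Methods Section, Amer. Statist. Assoc.}, 401--406.
\bibitem[Deville and Till\'e(1998)]{dev98} Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85:89--101.
\bibitem[Fuller(1970)]{ful70} Fuller, W.A. (1970). Sampling with random stratum boundaries. \emph{J. R. Statist. Soc. B}, 32:209--226.
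\bibitem[Fuller et~al.(2017)]{ful17} Fuller, W.A., Berg, E. and Zhang, X. (2017). Survey designs with small stratum sample sizes. \emph{Proc. Joint Statistical Meetings}.
\bibitem[Greene and Dasgupta(2026)]{gre26} Greene, J.T. and Dasgupta, T. (2026). Variance estimation under local pivotal methods. arXiv:2610.05464.
\bibitem[Harshaw et~al.(2021)]{har21} Harshaw, C., Middleton, J.A. and S\"avje, F. (2021). Optimized variance estimation under interference and complex experimental designs. Preprint.
\bibitem[Ibragimov(1962)]{ibr62} Ibragimov, I.A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.}, 7:349--382.
\bibitem[Utev(1990)]{ute90} Utev, S.A. (1990). On the central limit theorem for $\varphi$-mixing arrays of random variables. \emph{Theory Probab. Appl.}, 35:131--139.
\bibitem[Wolter(2007)]{wol07} Wolter, K.M. (2007). \emph{Introduction to Variance Estimation}, 2nd ed. Springer.
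\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop1}} \label{appA}

The variable is bounded, and the sum in (H3) equals $4f(1-f)n$, so the assumptions hold. With probability $f$ the start is odd, and one unit is drawn independently from each pair $\{2i-1,2i\}$. Otherwise the start is even, and the pairs are $\{2i,2i+1\}$, with $2n+1$ read as $1$. Hence $\omega_{kl}=0$ outside these two families of pairs.

The variable is constant on each pair of the second family. With an even start, $T=0$ and the interval covers. With an odd start, no pair of the first family is in the sample, so $\hat v_{SYG}=0$. In that case $T$ is a sum of $n$ independent bounded terms of variance $4f(1-f)$, and the probability that it vanishes tends to $0$. \qed

\section{Proof of Theorem \ref{theo3}} \label{appB}

In this appendix and the next one, unprimed quantities refer to the Chromy sample.

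\subsection{Preliminary facts}

We have $0\le\lambda_k\le1$. When $\lfloor V_k\rfloor>\lfloor V_{k-1}\rfloor$, we also have $\lambda_k=1-(1-\pi_k)/F_{k-1}\le\pi_k$. Iterating (\ref{eq:chain}) gives, for $k\le m$,
\begin{equation} \label{eq:lin}
E(\xi_m\mid\xi_0,\ldots,\xi_k)=F_m+\lambda_{km}(\xi_k-F_k),\qquad0\le\lambda_{km}\le\pi_M^{\lfloor V_m\rfloor-\lfloor V_k\rfloor}.
\end{equation}

Under any design, $\Pr(n_{k-1}=i,n_k=i+1)=\Pr(n_k>i)-\Pr(n_{k-1}>i)$. Chromy sampling is therefore the only design for which $(n_k)$ is a Markov chain with $|n_k-V_k|<1$. In particular, it is unchanged when the frame is read backwards.

Chromy sampling is ordered pivotal sampling \citep[Theorem 1]{cha19}, which is strongly Rayleigh \citep{bra12}. By \citet{bor09}, it is then negatively associated, and remains so given the value of any $I_l$. This means that non-decreasing functions of disjoint sets of indicators have non-positive covariance. In particular $\omega_{kl}\ge0$, and
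\begin{equation} \label{eq:rate}
\theta(1-f_1)\pi_l\le r_{kl}\le\theta\pi_l .
\end{equation}

Let $e_j$ be the last unit with $x_k<j+w/2$, for $0\le j<n$. Let $g_j$ be the last unit with $x_k<j-w/2$, for $0<j\le n$. Thus $B_j=\{g_j+1,\ldots,e_j\}$ for $0<j<n$, and $K_j=\{e_{j-1}+1,\ldots,g_j\}$. Both $V_{e_j}-j$ and $j-V_{g_j}$ are within $\pi_M/2$ of $w/2$. Hence
\begin{equation} \label{eq:eta}
\eta\le V_{e_j}-j\le1-\eta,\qquad\eta\le j-V_{g_j}\le1-\eta,\qquad\text{where }\eta=(w-f_1)/2 .
\end{equation}
Every block has $\pi(B)\le1+f_1$. Since $n_{g_j}\ge j-1$ and $n_{e_j}\le j+1$, every block, including the end block, contains at most two units of $S$.

\subsection{Proof of (a)}

Exchanges preserve the size, and by (\ref{eq:flux}) each unit is as likely to enter the sample as to leave it. Let $b=|S'\cap B_0|-|S\cap B_0|\in\{-1,0,1\}$ and $\tilde n_k=n'_k-b$.

If $e_{j-1}\le k\le g_j$ for some $j$, then $\tilde n_k=n_k$, and $|\tilde n_k-V_k|<1$. Any other $k\in\{0,\ldots,N\}$ satisfies $g_j<k<e_j$ for some $0\le j\le n$, where the first inequality is omitted for $j=0$ and the second for $j=n$. Then $|V_k-j|<w/2$. Also $j-1\le\tilde n_k\le j+1$, because $\tilde n$ is non-decreasing, with $\tilde n_0\ge-1$ and $\tilde n_N\le n+1$. In all cases $|\tilde n_k-V_k|<1+w/2$, which gives $\Delta(S')<2+w$.

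\subsection{Proof of (b) and (c)}

We show that
\begin{equation} \label{eq:dom}
\omega'_{kl}\ge(1-3\theta)^2\omega_{kl}\qquad\text{for all }k\ne l .
\end{equation}

Suppose first that $k$ and $l$ are not in a common block. Write $\psi_k=(1-3\theta)I_k+\tilde\psi_k$. If $k$ is in a core, $\tilde\psi_k=3\theta I_k$. If $k$ is in block $B$, then $\tilde\psi_k$ is a non-decreasing function of $S\cap B$ on the subsets of size at most two. Indeed, by (\ref{eq:psi}), adding a unit other than $k$ cannot decrease it. By (\ref{eq:rate}), adding $k$ to a set of size at most one takes it from at most $\theta$ to at least $3\theta-\theta\pi(B)\ge\theta$. It remains non-decreasing when given the value $1$ on larger subsets. Negative association now gives
\[
\omega'_{kl}=-\Cov(\psi_k,\psi_l)\ge-(1-3\theta)^2\Cov(I_k,I_l),
\]
which is (\ref{eq:dom}).

Suppose next that $k,l\in B$. Let $p_{ab}=\Pr(I_k=a,I_l=b)$, so that $\omega_{kl}=p_{10}p_{01}-p_{11}p_{00}$ and $p_{10}\ge\pi_k(1-\pi_l)>0$. Take $m\in B\setminus\{k,l\}$. The three units are never selected together, and $I_m$ and $I_k$ are negatively correlated given $I_l=0$. Therefore
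\[
\pi_m-\pi_{lm}=\pi_{km}+\Pr(I_m=1,I_k=I_l=0)\ge\pi_{km}(1+p_{00}/p_{10}).
\]
Since $\pi_l-\pi_{lm}\le p_{11}+p_{01}$, the term of index $m$ in $\Gamma_{kl}$ is at most
\[
\pi_{km}(p_{01}-p_{11}p_{00}/p_{10})=\omega_{kl}\,\pi_{km}/p_{10}.
\]
The events $\{S\cap B=\{k,m\}\}$ are disjoint and contained in $\{I_k=1,I_l=0\}$, so $\sum_m\pi_{km}\le p_{10}$ and $\Gamma_{kl}\le\omega_{kl}$. By (\ref{eq:same}), $\omega'_{kl}\ge(1-2\theta)\omega_{kl}$, which implies (\ref{eq:dom}).

Part (b) and the lower bound in (c) follow. By (\ref{eq:syg}), the non-negative numbers $\beta_{kl}=\omega'_{kl}-(1-3\theta)^2\omega_{kl}$ satisfy $\sum_{l\ne k}\beta_{kl}\le6\theta\pi_k$. Hence
\[
v'-(1-3\theta)^2v_c=\sum_{k<l}\beta_{kl}(z_k-z_l)^2\le12\,\theta\sum_k\pi_k(z_k-\bar z)^2 .
\]

\subsection{Proof of (d)}

Call $k$ the \emph{centre} of $B_j$, for $0<j<n$, if $V_{k-1}<j<V_k$. A block has at most one centre, which belongs to it by (\ref{eq:eta}). The end block has none.

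\begin{lem} \label{lem1}
If $B$ is a block and $k\in U$ is not its centre, then
\[
\Pr\{S\cap(B\setminus\{k\})\ne\emptyset\mid k\in S\}\ge(1-f_1)\eta .
\]
\end{lem}

\begin{proof}
Let $B=B_j$ with $0<j<n$. Either $V_k\le j$ or $V_{k-1}\ge j$. The design and the bounds (\ref{eq:eta}) are symmetric under reversal of the frame, so we may assume that $V_k\le j$. Put $m=\max(k,g_j)$, so that $j-1<V_m\le j$ and $m<e_j$, and condition on $I_1,\ldots,I_m$. If $n_m=j-1$, a unit of $\{m+1,\ldots,e_j\}$ is certainly selected, because $n_{e_j}\ge j$. If $n_m=j$, such a unit is selected when $\xi_{e_j}=1$. In that case $\xi_m\ge F_m$, so (\ref{eq:lin}) shows that this has probability at least $F_{e_j}\ge\eta$.

Let $B$ be the end block. Since $n\ge3$, either $V_k\le n-1$ or $V_{k-1}\ge1$, and by symmetry we assume the former. Let $m\ge k$ be the first unit with $V_m\ge n-1$, and condition on $I_1,\ldots,I_k$. If $m=k$, then $\xi_m=0$. If $m>k$, then $\xi_m=0$ with probability at least $1-\lambda_m\ge1-f_1$. Given $\xi_m=0$, we have $\xi_{e_{n-1}}=0$ with probability at least $1-F_{e_{n-1}}\ge\eta$. A unit of $B_n$ is then selected, and $k\notin B_n$.
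\end{proof}

Suppose that one of the two units is in a block. We label them so that $l$ is in a block $B$ and $k$ is not the centre of $B$. Condition on a sample $S$ containing $k$ and a unit of $B\setminus\{k\}$, and use (\ref{eq:rate}).
\begin{itemize}
\item If $k\notin B$, then $\psi_k\ge1/2$ and $\psi_l\ge\theta(1-f_1)\pi_l$.
\item If $S\cap B=\{k,m\}$ with $m\ne l$, then $m$ is replaced by $l$ with probability at least $\theta(1-f_1)\pi_l$.
\item If $S\cap B=\{k,l\}$, there is no exchange in $B$ with probability at least $1-2\theta\pi(B)\ge(1-f_1)/2$.
\end{itemize}
In each case, $\Pr(k,l\in S'\mid S)\ge\theta(1-f_1)\pi_l/2$, and Lemma \ref{lem1} gives the bound.

Finally, let $k$ and $l$ be in distinct cores. They lie inside distinct microstrata. By Theorem 3 of \citet{cha19}, $\omega_{kl}/(\pi_k\pi_l)$ is a non-empty product of factors $ab/\{(1-a)(1-b)\}$ with $a,b\ge0$ and $a+b\le f_1$. Each factor is at most $(a+b)^2$. Hence $\pi'_{kl}=\pi_{kl}\ge(1-f_1^2)\pi_k\pi_l$. \qed

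\section{Proof of Theorem \ref{theo4}} \label{appC}

We may assume that $\bar z=0$. The letter $C$ denotes constants depending only on $f_1$, $w$, $C_1$ and $C_2$.

\subsection{Asymptotic normality}

The formulas in Theorem 3 of \citet{cha19} give $\omega_{kl}\ge(1-f_1)^2\alpha_{ik}\alpha_{il}$ for $k\ne l$, and $\alpha_{ik}\alpha_{il}$ is positive for at most one $i$. Thus $v_c\ge(1-f_1)^2C_2n$, as in \citet[Proposition 3]{cha15}. By Theorem \ref{theo3}(c) and (H2),
\begin{equation} \label{eq:vlow}
v'\ge n/C,\qquad v'/v_c=1+O(\theta).
\end{equation}

Let $L_j=K_j\cup B_j$ for $0<j<n$, and $L_0=B_0\cup K_n\cup B_n$. These sets partition $U$. Each has $\pi(L_j)\le2$ and $|S'\cap L_j|\le2$. Put $m_j=\sum_{k\in L_j}\pi_kz_k^4$, so that $\sum_jm_j\le C_1n$.

Let $1\le i<j<n$. Condition on $I_1,\ldots,I_{e_i}$ and on the exchanges in $B_1,\ldots,B_i$. The law of $(S'\cap L_j,\ldots,S'\cap L_{n-1})$ is then a mixture of two fixed laws, which correspond to the two values of $\xi_{e_{j-1}}$. By (\ref{eq:lin}), the weights differ from the unconditional weights by at most $f_1^{j-i-1}$. The sequence $(S'\cap L_j)_{0<j<n}$ is therefore $\varphi$-mixing, with
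\begin{equation} \label{eq:mix}
\varphi(r)\le f_1^{\,r-1}.
\end{equation}
Both unconditional weights are at least $\eta$, so $E(I'_l\mid\xi_{e_{j-1}})\le\pi_l/\eta$ for $l\in L_j$. The same argument then gives
\begin{equation} \label{eq:decay}
0\le\omega'_{kl}\le C f_1^{\,j-i}\pi_k\pi_l\qquad(k\in L_i,\ l\in L_j,\ 1\le i\le j<n),
\end{equation}
the case $i=j$ being trivial.

We use two standard facts on $\varphi$-mixing sequences. Functions of two sets of coordinates, the second starting $r$ steps after the first ends, have absolute correlation at most $2\varphi(r)^{1/2}$ \citep{ibr62}. If a centred triangular array satisfies Lindeberg's condition and $\varphi(r)\to0$ uniformly over the rows, then its standardized row sums are asymptotically standard normal \citep{ute90}.

Write $T'=\sum_{j=0}^{n-1}X_j$, with $X_j=\sum_{k\in L_j}(I'_k-\pi_k)z_k$. H\"older's inequality gives $EX_j^4\le128\,m_j$. Hence $EX_0^2=O(\sqrt n)$, which is negligible by (\ref{eq:vlow}). Also $\sum_jEX_j^4/v'^2=O(1/n)$, which implies Lindeberg's condition for $X_1,\ldots,X_{n-1}$. It follows that $T'/\sqrt{v'}\to\mathcal N(0,1)$.

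\subsection{Proof of (a)}

\begin{lem} \label{lem2}
Let the numbers $a_{kl}$ vanish when $k$ or $l$ is in $L_0$, and when $k$ and $l$ are in the same core. Suppose that $|a_{kl}|\le Cf_1^{\,j-i}\pi_k\pi_l$ for $k\in L_i$, $l\in L_j$ and $1\le i\le j<n$. Then
\[
Q=\sum_{k<l\in S'}a_{kl}(z_k-z_l)^2/\pi'_{kl}
\]
has variance at most $Cn/\theta$.
\end{lem}

\begin{proof}
Let $Q_{ir}$ collect the terms with $k\in L_i$ and $l\in L_{i+r}$. There are at most four of them. By Theorem \ref{theo3}(d),
\[
EQ_{ir}^2\le4\sum_{k\in L_i,\,l\in L_{i+r}}\frac{a_{kl}^2}{\pi'_{kl}}(z_k-z_l)^4\le\frac C\theta f_1^{2r}(m_i+m_{i+r}),
\]
where the sum is over the pairs $k<l$ with $a_{kl}\ne0$. For $i'>i+r$, the absolute correlation of $Q_{ir}$ and $Q_{i'r}$ is at most $2\varphi(i'-i-r)^{1/2}$. By (\ref{eq:mix}),
\[
\Var\Big(\sum_iQ_{ir}\Big)\le C(r+1)\sum_iEQ_{ir}^2\le C(r+1)f_1^{2r}\,n/\theta .
\]
Summing the standard deviations over $r\ge0$ proves the lemma.
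\end{proof}

The terms of $\hat v'_{SYG}$ that involve a unit of $L_0$ are non-negative. By the Cauchy-Schwarz inequality and (\ref{eq:syg}), their total expectation is at most
\[
\pi(L_0)^{1/2}\Big\{\sum_{k<l}\omega'_{kl}(z_k-z_l)^4\Big\}^{1/2}=O(\sqrt n).
\]
Lemma \ref{lem2} applies to the other terms, by (\ref{eq:decay}). For any $w$, we obtain
\begin{equation} \label{eq:conc}
\hat v'_{SYG}=E\hat v'_{SYG}+O_p(\sqrt{n/\theta}).
\end{equation}
For $w=1$ the expectation is $v'$, and (a) follows from (\ref{eq:vlow}).

\subsection{Proof of (b)}

Let $2\le j\le n-1$ and $J=|S\cap K_j|=\xi_{g_j}-\xi_{e_{j-1}}\in\{0,1\}$. By (\ref{eq:chain}), given $J=1$ and the sample outside $K_j$, unit $k\in K_j$ is the selected one with probability $\pi_k/\delta_j$. The exchanges do not depend on this choice. Hence
\begin{equation} \label{eq:prod}
\omega'_{kl}=(\pi_k/\delta_j)W_{jl}\qquad(k\in K_j,\ l\notin K_j).
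\end{equation}
The exchanges preserve the number of sampled units in $D_j$, which is $n_{e_j}-n_{g_{j-1}}-J$. Therefore
\[
W_j=\Var(J)-\Cov(J,\xi_{e_j})+\Cov(J,\xi_{g_{j-1}}).
\]
The cumulated probabilities pass an integer between $g_{j-1}$ and $e_{j-1}$, and another between $g_j$ and $e_j$. By (\ref{eq:lin}), both covariances are $O(\pi_M)$. Uniformly in $j$,
\begin{equation} \label{eq:W}
\delta_j=1-w+O(\pi_M),\qquad W_j=w(1-w)+O(\pi_M).
\end{equation}
In particular $q_{jl}\le C\pi_l$ for $n$ large. The pairs appearing in $R_j$ lie in $L_{j-1}\cup L_j$, and each pair appears for at most two values of $j$. Lemma \ref{lem2} therefore applies to $\sum_j\delta_j^2\hat R_j$.

Let $\mu_j$ and $s_j^2$ be the mean and variance of $z$ on $K_j$, with weights $\pi_k/\pi(K_j)$. Let $\tilde\mu_j=\sum_{l\in D_j}q_{jl}z_l$. Expanding (\ref{eq:R}) gives $R_j=s_j^2+(\mu_j-\tilde\mu_j)^2$. The pairs inside $K_j$ contribute $\pi(K_j)^2s_j^2$ to $v'$, and these are the only pairs missing from $E\hat v'_{SYG}$. For $j=1$ and $j=n$ this contribution is $O(\sqrt n)$, by (H2). Together with (\ref{eq:conc}), this gives
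\[
\hat v_+=v'+\sum_{j=2}^{n-1}\delta_j^2(\mu_j-\tilde\mu_j)^2+o_p(n).
\]
By (\ref{eq:prod}) and Jensen's inequality, the pairs in $K_j\times D_j$ contribute at least $W_j(\mu_j-\tilde\mu_j)^2$ to $v'$. These sets of pairs are disjoint, and all terms of $v'$ are non-negative. By (\ref{eq:W}),
\[
0\le\sum_j\delta_j^2(\mu_j-\tilde\mu_j)^2\le v'\max_j\frac{\delta_j^2}{W_j}=v'\Big\{\frac{1-w}{w}+o(1)\Big\},
\]
and (b) follows from (\ref{eq:vlow}). \qed

\section{Proofs of the lower bounds} \label{appD}

We first locate cells in which the sample is sparse. Following Le Cam's method of two priors, we then construct random variables of interest that cannot be told apart when this happens. Throughout, $\pi_M\to0$ and the design has discrepancy at most $d<3$.

\subsection{Sparse cells}

For $\delta\in(0,1)$ and $a\in[0,1)$, define
\[
A_i=\{k:\ [V_{k-1},V_k]\subset[i+a,i+a+\delta]\},\quad i=0,\ldots,n-2,\qquad A=\bigcup_iA_i .
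\]
The cells $A_i$ are disjoint, and $\delta-2\pi_M\le\pi(A_i)\le\delta$.

\begin{lem} \label{lem3}
Let $r\in\{0,1\}$ and $\delta<r+2-d$. There is a constant $p>0$ and, for each $n$, a non-random $a$ such that the event
\[
\mathcal E=\{|S\cap A_i|\le r\text{ for all }i\}
\]
has probability at least $p$.
\end{lem}

\begin{proof}
Choose $p$ with $1/p$ an integer and $\delta+p<r+2-d$. For a given sample, let $D=\min_k(n_k-V_k)$, so that $V_k+D\le n_k\le V_k+D+d$. If $j$ is an integer and
\begin{equation} \label{eq:arc}
j<V_k+D<j+r+2-d,
\end{equation}
then $n_k\in\{j+1,\ldots,j+r+1\}$. Let $a$ be the smallest multiple of $p$ strictly greater than $-D$, reduced modulo $1$. For each $i$, all the $V_k$ in $[i+a,i+a+\delta]$ satisfy (\ref{eq:arc}) with a common $j$. Hence $|S\cap A_i|\le r$. Every sample thus has the required property for one of $1/p$ values of $a$, and one of these values works with probability at least $p$.
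\end{proof}

The indicator of $A$ is an admissible variable. Indeed, it is bounded, and $\sum_{k\in A}\alpha_{ik}=\delta+O(\pi_M)$ for $1<i<n$. For this variable, $T=|S\cap A|-\pi(A)$ and $|T|\le n$. If the design is consistent, bounded convergence gives
\begin{equation} \label{eq:cons}
\Var(|S\cap A|)=o(n^2),\qquad|S\cap A|/n\to\delta\ \text{in probability}.
\end{equation}
The same holds if the design is normal, since $|T|/\sqrt v\le n/\sqrt v$ and the normal law has unbounded support.

If $d<2$, Lemma \ref{lem3} with $r=0$ contradicts (\ref{eq:cons}). This proves Theorem \ref{theo2}(a). From now on we may assume that $2\le d<3$. We fix $\delta\in(0,3-d)$, apply Lemma \ref{lem3} with $r=1$, and assume (\ref{eq:cons}).

\subsection{Gaussian variables of interest}

By (\ref{eq:cons}), we can choose $h=h_n\to\infty$ with $h\le n^{1/4}$ and $h^2\Var(|S\cap A|)=o(n^2)$. Fix $\tau\in(0,1]$. Let $\mu$, $\mu'$, $G_k$ and $G'_i$ be independent standard normal variables, independent of the sample and of all random numbers. For $\rho\in[0,1]$, put
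\[
z_k=\mu+\frac{h\mu'}{\sqrt n}\,1_A(k)+\varepsilon_k,\qquad
\varepsilon_k=\begin{cases}\sqrt{1-\rho}\,G_k+\sqrt\rho\,G'_i&\text{if }k\in A_i,\\ \tau G_k&\text{if }k\notin A.\end{cases}
\]
We write $P_\rho$ and $E_\rho$ for the joint law and expectation. Conditioning on $S$ is understood to include the random numbers, and the \emph{data} are $S$ and $(z_k)_{k\in S}$. The design variance $v$ is now a function of $z$. Let
\[
\tilde T=\sum_k(I_k-\pi_k)\varepsilon_k,\qquad\gamma_\rho=\delta+\tau^2(1-\delta)-\rho\delta^2 .
\]

\begin{lem} \label{lem4}
The following hold under $P_\rho$.
\begin{enumerate}
\item[(i)] (H2) and (H3) hold, with fixed constants, with probability tending to one.
\item[(ii)] On $\mathcal E$, the law of the data does not depend on $\rho$.
\item[(iii)] $E_\rho(T-\tilde T)^2=o(n)$. Given $S$, $\tilde T$ is $\mathcal N(0,n\sigma_S^2)$, where $\sigma_S^2$ is bounded and $\sigma_S^2\ge\tau^2(1-\delta)-o_p(1)$. Moreover, $\sigma_S^2=\gamma_\rho+o_p(1)$ on $\mathcal E$, and also outside $\mathcal E$ if $\rho=0$.
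\item[(iv)] If $\rho\le1/2$, then $\tilde T/\sqrt n=M_n+s_nZ$, where $Z$ is standard normal and independent of the data, $M_n$ is a function of the data, and $s_n^2=\sigma_S^2-\Var(M_n\mid S)$. Given $S$, $M_n$ is centred normal, with variance at most $C\rho^2+o(1)$ uniformly in $S$. The constant $C$ depends only on $\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The sum $\sum_k\pi_k\varepsilon_k^4$ has mean at most $3n$. Its variance is $O(n)$, since it splits into independent groups of mass at most one. As $\mu$ cancels and $h\mu'/\sqrt n\to0$, (H2) follows. The term of index $i$ in (H3) is at least
\[
\min_c\sum_{k\notin A}\alpha_{ik}(\varepsilon_k-c)^2=\sum_{k\notin A}\alpha_{ik}\varepsilon_k^2-\frac{(\sum_{k\notin A}\alpha_{ik}\varepsilon_k)^2}{\sum_{k\notin A}\alpha_{ik}} .
\]
The last ratio has mean at most $\pi_M$. The sum over $i$ is therefore $n\tau^2(1-\delta)+o_p(n)$, which gives (H3).

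(ii) On $\mathcal E$, the sampled $\varepsilon_k$ are independent, with variance $1$ in $A$ and $\tau^2$ outside $A$.

(iii) The fixed size gives $T-\tilde T=h\mu'\{|S\cap A|-\pi(A)\}/\sqrt n$, and the first claim follows from the choice of $h$. For any set $B$, $\sum_{k\in B}(I_k-\pi_k)^2=|S\cap B|+O(n\pi_M)$. Hence
\[
n\sigma_S^2=\tau^2|S\setminus A|+(1-\rho)|S\cap A|+\rho\sum_i\{|S\cap A_i|-\pi(A_i)\}^2+o(n).
\]
The last sum is at most $9n$. On $\mathcal E$, it equals $(1-2\delta)|S\cap A|+n\delta^2+o(n)$. The remaining claims follow from (\ref{eq:cons}).

(iv) Given $S$, all variables are jointly normal and centred. Take for $M_n$ the conditional mean of $\tilde T/\sqrt n$ given the data. Only the bound on its variance needs proof. Given $S$, the standard deviation of $\sqrt nM_n$ is the supremum of $\Cov(\tilde T,X)/\sqrt{\Var X}$ over the combinations $X=\sum_{k\in S}b_kz_k$. For $k\in S$,
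\[
\Cov(\tilde T,z_k)=\begin{cases}(1-\rho)(1-\pi_k)+\rho\{|S\cap A_i|-\pi(A_i)\}&\text{if }k\in A_i,\\ \tau^2(1-\pi_k)&\text{if }k\notin A.\end{cases}
\]
This differs from $\tau^2+(1-\tau^2)1_A(k)$ by at most $\pi_M+4\rho$. Therefore
\begin{align*}
|\Cov(\tilde T,X)|&\le\Big|\sum_{S}b_k\Big|+\Big|\sum_{S\cap A}b_k\Big|+(\pi_M+4\rho)\sqrt n\,\|b\|_2,\\
\Var X&\ge\Big(\sum_Sb_k\Big)^2+\frac{h^2}n\Big(\sum_{S\cap A}b_k\Big)^2+\frac{\tau^2}2\|b\|_2^2 .
\end{align*}
The standard deviation of $M_n$ is thus at most $n^{-1/2}+h^{-1}+\sqrt2(\pi_M+4\rho)/\tau$.
\end{proof}

A limit that holds for every admissible variable holds uniformly over the variables satisfying (H2) and (H3) with given constants. To see this, choose a nearly worst variable for each $n$. By Lemma \ref{lem4}(i), each property assumed below for admissible variables can therefore be used under $P_\rho$. We also note that, by Lemma \ref{lem4}(iii), for every $u>0$,
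\begin{equation} \label{eq:cf}
E_1\cos(uT/\sqrt n)=E_1e^{-u^2\sigma_S^2/2}+o(1)\ge p\,e^{-u^2\gamma_1/2}+o(1).
\end{equation}

\subsection{Necessity in Theorem \ref{theo1}}

Let the design be normal, and let $\hat v$ be valid with inflation at most $\kappa$. Whatever $d$ is, the upper limit of the coverage is at most $2\Phi(u\sqrt\kappa)-1$, so $\kappa\ge1$. It remains to treat $2\le d<3$.

Under $P_0$, Lemma \ref{lem4} gives $T/\sqrt n=\sqrt{\gamma_0}\,Z+o_p(1)$, with $Z$ independent of $\hat v$. For $0<\gamma<\gamma_0$ and $u>0$, validity implies
\[
\big\{1-\Phi(u\sqrt{\gamma/\gamma_0})\big\}\limsup P_0(\hat v\le\gamma n)\le1-\Phi(u).
\]
Letting $u\to\infty$ shows that $P_0(\hat v\le\gamma n)\to0$. By Lemma \ref{lem4}(ii), $P_1(\mathcal E,\ \hat v\le\gamma n)\to0$. This holds for all $\gamma<\gamma_0$, so the bound on the inflation gives $P_1(\mathcal E,\ v\le\gamma n/\kappa)\to0$. Now $v$ is independent of $\mathcal E$, and $\Pr(\mathcal E)\ge p$. Hence
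\[
P_1(v\le\gamma n/\kappa)\to0\qquad\text{for all }\gamma<\gamma_0 .
\]
Also $v/n$ is tight, because $E_1v=E_1T^2=O(n)$. Normality of the design then gives
\[
E_1\cos(uT/\sqrt n)=E_1e^{-u^2v/(2n)}+o(1)\le e^{-u^2\gamma_0/(2\kappa)}+o(1).
\]
Comparing with (\ref{eq:cf}) and letting $u\to\infty$, we obtain
\[
\kappa\ge\frac{\gamma_0}{\gamma_1}=\frac{\delta+\tau^2(1-\delta)}{(\delta+\tau^2)(1-\delta)} .
\]
Letting $\tau\to0$ gives $\kappa\ge1/(1-\delta)$ for every $\delta<3-d$. This is impossible if $d=2$, and gives $\kappa\ge1/(d-2)$ otherwise. \qed

\subsection{Proof of Theorem \ref{theo2}(b)}

Take $\tau=1$, so that $\gamma_\rho=1-\rho\delta^2$, and suppose that such a statistic exists. Fix a small $\rho\ge0$. Constants $C$ will not depend on $\rho$.

Under $P_\rho$, $T/\sqrt{\hat v}$ is tight. By Lemma \ref{lem4}(iii), no limit law of $T/\sqrt n$ has an atom at $0$. Hence $n/\hat v$ is tight. Any subsequence thus has a further subsequence along which
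\[
(M_n,\ s_n,\ n/\hat v,\ 1_{\mathcal E})\longrightarrow(M,\ s,\ \Lambda,\ \chi)
\]
in distribution. By Lemma \ref{lem4} and Fatou's lemma, if $\rho$ is small enough,
\begin{equation} \label{eq:lim}
EM^8\le C\rho^8,\qquad s^2\ge\frac{1-\delta}2,\qquad s^2\le1-\rho\delta^2\ \text{ on }\{\chi=1\},\qquad E\chi\ge p .
\end{equation}
With $Z$ an independent standard normal variable, $R=\sqrt\Lambda\,(M+sZ)$ is the limit of $T/\sqrt{\hat v}$, and is therefore standard normal. Put $Y=\Lambda(M^2+s^2)$. Given $(M,s,\Lambda)$, the second moment of $R$ is $Y$, and its fourth moment is $3Y^2-2\Lambda^2M^4$. Hence $EY=1$, and $EY^4\le ER^8=105$ by Jensen's inequality. Since $ER^4=3$, the Cauchy-Schwarz inequality and (\ref{eq:lim}) give
\begin{equation} \label{eq:varY}
\Var Y=\tfrac23E(\Lambda^2M^4)\le C\,E(Y^2M^4)\le C\rho^4 .
\end{equation}

For $\rho=0$ we have $M=0$, $s=1$ and $Y=1$, so that $\Lambda=1$. As the subsequence was arbitrary, $\hat v/n\to1$ in probability under $P_0$.

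Now let $\rho>0$. By Lemma \ref{lem4}(ii), $\Lambda=1$ on $\{\chi=1\}$, and there $Y\le M^2+1-\rho\delta^2$. From (\ref{eq:lim}) and (\ref{eq:varY}),
\[
p\,\rho\,\delta^2-C\rho^2\le E\{(1-Y)\chi\}\le\sqrt{\Var Y}\le C\rho^2 .
\]
This is false for $\rho$ small enough. \qed

\subsection{Proof of Theorem \ref{theo2}(c)}

Take $\tau=1$, and suppose that $\hat G$ exists. For $u>0$, put $\hat c=\int\cos(ux)\,d\hat G(x)$. The difference $\hat c-E\{\cos(uT/\sqrt n)\mid z\}$ is bounded, and tends to $0$ in probability under $P_0$ and $P_1$. Since $\mathcal E$ is independent of $z$,
\[
E_\rho(\hat c\,1_{\mathcal E})=\Pr(\mathcal E)\,E_\rho\cos(uT/\sqrt n)+o(1),\qquad\rho=0,1 .
\]
By Lemma \ref{lem4}(ii), the left-hand side does not depend on $\rho$. As $\Pr(\mathcal E)\ge p$,
\[
E_1\cos(uT/\sqrt n)=E_0\cos(uT/\sqrt n)+o(1)=e^{-u^2/2}+o(1).
\]
Since $\gamma_1=1-\delta^2<1$, this contradicts (\ref{eq:cf}) for large $u$. \qed

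\end{document}
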